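# The Complexity of Calibration and of Optimal Regret Bounds in Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** Calauzènes, Usunier and Gallinari proved regret bounds for order-preserving ranking losses without computing the calibration function, a task they considered unfeasible. We study how far their bounds can be improved, and at what computational cost. When the expected utilities fill a cube, we give the exact optimal regret bound for every positional measure and four of their five pointwise losses.

We then prove three lower bounds. The first two hold for the discounts of Precision@k and DCG@k. For the squared error on an explicit list of integer utility vectors with $n$ items, approximating the optimal bound within $n^{1/2-\gamma}$ is NP-hard for every $\gamma>0$. This is tight: on non-degenerate tasks and for small regrets, the existing bound is within $O(\sqrt n\log n)$ of the optimum. For binary relevance and the pairwise squared error on a given comparison graph, computing the optimal constant is NP-hard, and W[1]-hard in $k$. Finally, when the pairs carry label-dependent weights on an explicit finite supervision space, deciding whether the pairwise squared error is calibrated is complete for the universal theory of the reals. This holds even if all weights are arbitrarily close to one.

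**Keywords** Learning to rank; calibration; surrogate regret bounds; computational complexity

## 1 Introduction

A ranking system is usually trained by minimizing a convex loss of the scores it gives to items. It is then evaluated on the sorted list, with a measure such as the Discounted Cumulative Gain (DCG). The loss is *calibrated* if minimizing it maximizes the measure, and a *surrogate regret bound* makes this statement quantitative. The best such bound is governed by the *calibration function* [20]. For convex margin losses in binary classification, calibration is read from one derivative and the best bound has a simple formula [5].

For ranking, square-root bounds were proved for regression losses in [8, 18]. Calauzènes, Usunier and Gallinari [6] improved their constants and extended them to pairwise losses and to all generalized positional performance measures. At the start of their Section 5, they explain that they work with estimates because computing the calibration function is unfeasible in ranking. They give no formal statement to that effect. This leaves open whether their bounds are optimal, and whether better ones can be computed for a given task. It also leaves open whether their sufficient condition for pairwise losses can be turned into an efficient test of calibration.

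In this paper, we address these three questions. We first show that the computation is feasible in the most symmetric situation. If the expected utilities fill a cube, the optimal bounds for the squared, square hinge, logistic and exponential pointwise losses are the values of a separable convex program (Theorem 3.2). In particular, the constants of [6] for these losses cannot be lowered.

Our main results show that the problem becomes hard once the symmetry is broken, even for least squares.

- *Restricting the labels.* Consider the plain squared error on a given list of integer utility vectors. Under a non-degeneracy condition and for small regrets, the bound of [6] for Precision@k is within a factor $\sqrt n$ of the optimum. Achieving a factor $n^{1/2-\gamma}$ is NP-hard (Theorem 4.2).
- *Restricting the pairs.* With all binary relevance vectors allowed, and the pairwise squared error summed over a given graph, the optimal constant is NP-hard to compute. It is also W[1]-hard in the cutoff (Theorem 4.4).
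- *Reweighting the pairs.* With a given list of labels and label-dependent weights arbitrarily close to one, deciding calibration is $\forall\mathbb R$-complete. This holds even when each pair, taken alone, satisfies the inequality required in [6] (Theorem 5.1).

Section 2 fixes the framework and Section 3 gives the exact bounds. Section 4 treats the hardness of regret bounds, and Section 5 that of calibration. Earlier work is discussed in Section 6.

## 2 Positional Measures and Optimal Regret Bounds

*Notation* Vectors of $\mathbb R^n$ are in boldface, $\mathbf 1$ is the all-ones vector, and $U_{(k)}$ is the $k$-th largest entry of $\mathbf U$. The supervision space $\mathcal Y$ is finite, and its elements are called labels. The letter $p$ denotes a distribution on $\mathcal Y$, and a label is identified with the corresponding point mass. For a function $g$ on $\mathcal Y$, we write $g(p)$ for its expectation. Every affine function of $p$ has this form.

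### 2.1 Definitions and Examples

A generalized positional performance measure [6] is specified by a utility function $\mathbf u:\mathcal Y\to\mathbb R_+^n$ and a discount $\phi(1)\ge\dots\ge\phi(n)\ge0$. Up to a term that does not depend on the ranking, its value is $\sum_k\phi(k)u_{\sigma(k)}(y)$, where $\sigma(k)$ is the item at rank $k$. We assume that $\phi$ is not constant, and we normalize $\phi(1)=1$.

The discount has *cutoff* $k<n$ if $\phi(k)>0=\phi(k+1)$. Our two examples are Precision@k, with $\phi(i)=1$ for $i\le k$, and DCG@k, with $\phi(i)=1/\log_2(1+i)$ for $i\le k$. These names refer to the discount. The utilities are specified separately.

Let $\mathbf U=\mathbf u(p)$. The regret $\rho(p,\sigma)$ is the best expected performance under $p$ minus that of $\sigma$. Summation by parts gives

$$\rho(p,\sigma)=\sum_{k<n}\big(\phi(k)-\phi(k+1)\big)\rho_k(p,\sigma),\qquad \rho_k(p,\sigma)=\sum_{i\le k}\big(U_{(i)}-U_{\sigma(i)}\big)\ge0. \tag{1}$$

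For a score vector $\mathbf s$, let $\rho(p,\mathbf s)$ be the average of $\rho(p,\sigma)$ over the rankings $\sigma$ that sort $\mathbf s$ in non-increasing order. For a loss $\ell:\mathcal Y\times\mathbb R^n\to\mathbb R_+$, the inner regret is $e(p,\mathbf s)=\ell(p,\mathbf s)-\inf_{\mathbf s'}\ell(p,\mathbf s')$.

### 2.2 Calibration Functions and Regret Bounds

The loss is *calibrated* if, for every fixed $p$, $e(p,\mathbf s)\to0$ implies $\rho(p,\mathbf s)\to0$. It is *order-preserving* if, for every $p$, $e(p,\cdot)$ is bounded away from zero on the score vectors having $s_i\le s_j$ for some pair with $U_i>U_j$. An order-preserving loss is calibrated for every discount [6, Theorem 3.2].

For $\varepsilon>0$, define

$$\upsilon(\varepsilon)=\sup\{\rho(p,\mathbf s):e(p,\mathbf s)\le\varepsilon\}.$$

This is a generalized inverse of the uniform calibration function of [20]. The regrets of a scoring function on a data distribution are the averages of $\rho$ and $e$ over the inputs. The *optimal regret bound* $\Upsilon(\varepsilon)$ is the supremum of the first average when the second is at most $\varepsilon$, over all data distributions and scoring functions.

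Constant inputs show that $\upsilon\le\Upsilon$. If $\rho\le\Phi(e)$ everywhere for a concave non-decreasing $\Phi$, then $\Upsilon\le\Phi$ by Jensen's inequality.

Put $q=\lfloor n/2\rfloor$ and $D_i=\phi(i)-\phi(n+1-i)$, so that $D_1\ge\dots\ge D_q\ge0$. The bounds of [6, Eq. (9) and Table 2] take the form

$$\Upsilon(\varepsilon)\le c\,C_\phi\sqrt\varepsilon,\qquad C_\phi=\Big(\sum_{i\le q}D_i^2\Big)^{1/2}. \tag{2}$$

On any supervision space, they hold with $c=\sqrt2$ for the squared error $\|\mathbf s-\mathbf u(y)\|^2$, and with $c=1$ for the pairwise squared error $\sum_{i<j}(s_i-s_j-u_i(y)+u_j(y))^2$.

## 3 Exact Regret Bounds for Pointwise Losses

In this section, $\mathbf U$ ranges over the whole cube $[0,\eta]^n$. This is the case for Precision@k and DCG@k when all vectors of relevance grades are allowed. We consider losses $\sum_i\lambda(u_i(y),s_i)$ with

$$\lambda(v,s)=v\,a(s)+b(s)+b_0(v)\ge0\quad\text{on }[0,\eta]\times\mathbb R, \tag{3}$$

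where $a$ and $b$ are continuous and $a$ is non-increasing. All five pointwise losses of [6] have this form.

The function $\psi(v)=-\inf_s\big(v\,a(s)+b(s)\big)$ is finite, convex and lower semicontinuous on $[0,\eta]$, hence continuous. The inner regret is a sum of non-negative terms:

$$e(p,\mathbf s)=\sum_i\big(U_i\,a(s_i)+b(s_i)+\psi(U_i)\big). \tag{4}$$

For $\delta\ge0$ and $m\pm\delta/2\in[0,\eta]$, let

$$G(m,\delta)=\psi(m+\delta/2)+\psi(m-\delta/2)-2\psi(m),\qquad J(\delta)=\min_mG(m,\delta).$$

The function $G(m,\cdot)$ is convex, non-decreasing and zero at $0$. Hence $J$ is non-decreasing. We call the loss *centered* if $J(\delta)=G(\eta/2,\delta)$ for all $\delta$. Table 1 lists four centered losses; the verification is in Appendix A.2.

**Table 1** Centered pointwise losses, with the constant $c$ given for them in [6].

| Name | $\lambda(v,s)$ | $J(\delta)$ | $c$ |
|---|---|---|---|
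| Squared error | $(v-s)^2$ | $\delta^2/2$ | $\sqrt2$ |
| Square hinge | $v(t-s)_+^2+(\eta-v)s_+^2$ | $t^2\delta^2/(2\eta)$ | $\sqrt{2\eta}/t$ |
| Logistic | $v\ln(1+e^{-s})+(\eta-v)\ln(1+e^s)$ | $(\eta+\delta)\ln(1+\frac\delta\eta)+(\eta-\delta)\ln(1-\frac\delta\eta)$ | $\sqrt\eta$ |
| Exponential | $ve^{-s}+(\eta-v)e^s$ | $2\eta-2\sqrt{\eta^2-\delta^2}$ | $\sqrt\eta$ |

We use the following form of [6, Lemma 4.1]. A direct proof is given in Appendix A.1.

**Lemma 3.1** *Suppose that $U_1\ge\dots\ge U_n$. For every $\sigma$, there is a set $C$ of disjoint pairs $(i,j)$, with $i<j$ and $j$ preceding $i$ in $\sigma$, such that*

$$\rho(p,\sigma)\le\sum_{(i,j)\in C}(U_i-U_j)\big(\phi(i)-\phi(j)\big).$$

**Theorem 3.2** *Let the loss have the form (3), and let the expected utilities fill $[0,\eta]^n$. Let $K$ be the number of positive $D_i$, and define*

$$F(\varepsilon)=\max\Big\{\sum_{i\le q}D_i\delta_i\;:\;0\le\delta_i\le\eta,\ \sum_{i\le q}J(\delta_i)\le\varepsilon\Big\}.$$

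*For every $\varepsilon>0$:*

1. *$F(\varepsilon)/(1+\ln K)\le\upsilon(\varepsilon)\le F(\varepsilon)$.*
2. *If the loss is centered, then $\upsilon(\varepsilon)=\Upsilon(\varepsilon)=F(\varepsilon)$.*

*Proof* The upper bound follows the method of [6, Theorem 5.2]. Number the items by decreasing expected utility, let $\sigma$ sort $\mathbf s$, and take $C$ from Lemma 3.1. For $(i,j)\in C$, write $U_i=m+\delta/2$ and $U_j=m-\delta/2$. Since $s_i\le s_j$,

$$U_ia(s_i)+b(s_i)+U_ja(s_j)+b(s_j)\ge-2\psi(m)+\tfrac\delta2\big(a(s_i)-a(s_j)\big)\ge-2\psi(m).$$

The pair therefore contributes at least $J(\delta)$ to (4).

List the utility gaps of the pairs as $\delta_1\ge\delta_2\ge\dots$, padded with zeros. The pairs are disjoint, so $\sum_iJ(\delta_i)\le e(p,\mathbf s)$. For the same reason, the discount gaps of any $l$ pairs sum to at most $D_1+\dots+D_l$. Summation by parts gives $\rho(p,\sigma)\le\sum_iD_i\delta_i\le F(e(p,\mathbf s))$, so $\upsilon\le F$. For a centered loss, $J$ is convex, so $F$ is concave and $\Upsilon\le F$.

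For the lower bounds, we claim that for any $m$ and $\delta_1\ge\dots\ge\delta_q\ge0$ with $m\pm\delta_1/2\in[0,\eta]$,

$$\sum_iG(m,\delta_i)\le\varepsilon\quad\Longrightarrow\quad\upsilon(\varepsilon)\ge\sum_iD_i\delta_i. \tag{5}$$

After multiplying the $\delta_i$ by a factor that tends to $1$ from below, we may assume that the left inequality is strict. Set $U_i=m+\delta_i/2$ and $U_{n+1-i}=m-\delta_i/2$. If $n$ is odd, give the middle item the value $m$.

Give all items the same score, chosen to nearly minimize $m\,a+b$. By (4), the inner regret is as close as we wish to $\sum_iG(m,\delta_i)$. An arbitrarily small perturbation makes the scores strictly increasing in $i$. The reversed ranking has regret $\sum_iD_i\delta_i$, which proves (5).

Now take a maximizer in the definition of $F$. It can be chosen non-increasing because $(D_i)$ is. If the loss is centered, (5) with $m=\eta/2$ gives $\upsilon\ge F$.

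In general, fix $l\le K$. Apply (5) to $l$ gaps equal to $\delta_l$ followed by zeros, with $m$ attaining $J(\delta_l)$. This is allowed since $lJ(\delta_l)\le\varepsilon$, and it gives $\upsilon(\varepsilon)\ge lD_l\delta_l$. Dividing by $l$ and summing over $l\le K$ proves the first claim. □

*Remark 1* For each loss of Table 1, $J(\delta)\sim\delta^2/c^2$ as $\delta\to0$. Hence $\Upsilon(\varepsilon)\sim c\,C_\phi\sqrt\varepsilon$ as $\varepsilon\to0$, and these four constants of [6] are optimal for every discount. Lagrange duality reduces $F$ to a minimization in one variable. For the logistic loss, for instance,

$$\Upsilon(\varepsilon)=\inf_{t>0}\frac1t\Big(\varepsilon+2\eta\sum_{i\le q}\ln\cosh\frac{tD_i}2\Big).$$

## 4 Hardness of Optimal Regret Bounds

Theorem 3.2 uses two symmetries: every vector of the cube can occur, and the loss treats all items alike. We now remove each in turn. All losses in this section are order-preserving and have square-root regret bounds.

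### 4.1 The Squared Error on a Given Supervision Space

When only some utility vectors can occur, (2) may be far from optimal. We first bound how far. A *top-$k$ set* of a vector consists of $k$ items whose entries are at least as large as all the others. We call a task with cutoff $k$ *non-degenerate* if no set is a top-$k$ set of $\mathbf u(y)$ for all $y$.

**Proposition 4.1** *Consider the squared error on a non-degenerate task with integer utilities and cutoff $k$. For $0<\varepsilon\le1/4$,*

$$\phi(k)\sqrt\varepsilon\le\upsilon(\varepsilon)\le\Upsilon(\varepsilon)\le\sqrt2\,C_\phi\sqrt\varepsilon\le\sqrt{n\varepsilon}.$$

*Proof* By (2) and $D_i\le1$, only the first inequality needs a proof. Let $T$ be a top-$k$ set for a label $y'$ but not for a label $y$. Move $p$ along the segment from $y'$ to $y$, and let $p_0$ be the last point at which $T$ is a top-$k$ set.

For some $i\in T$ and $j\notin T$, the inequality $U_i\ge U_j$ is tight at $p_0$ and fails afterwards. Thus $U_i=U_j=U_{(k)}=U_{(k+1)}$ at $p_0$, and $u_j(y)-u_i(y)\ge1$.

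Put $h_l=\max(U_l-U_{(k+1)},\,U_{(k)}-U_l)$. The continuous function $\max(h_i,h_j)$ vanishes at $p_0$. It is at least $1/2$ at $y$, since $h_i+h_j\ge U_j-U_i$. So for every $0<h<\sqrt\varepsilon$, there are $p$ and $l$ with $h_l=h$.

Take $\mathbf s=\mathbf U$ except in coordinate $l$. If $h=U_l-U_{(k+1)}$, put $s_l$ just below $U_{(k+1)}$, which removes $l$ from the first $k$ ranks. Otherwise put $s_l$ just above $U_{(k)}$, which brings $l$ into them. In both cases $e(p,\mathbf s)\le\varepsilon$, and $\rho_k\ge h$ for every ranking that sorts $\mathbf s$. We conclude with (1). □

In this range, (2) therefore approximates the optimal bound within $\sqrt n$ for Precision@k, and within $\sqrt n\log_2(1+k)$ for DCG@k. It does so without looking at the labels. The next theorem shows that, unless P = NP, no polynomial-time algorithm achieves a smaller power of $n$.

**Theorem 4.2** *Fix $0<\gamma<1/4$, and consider the squared error with Precision@k or with DCG@k. The input is $k$ and a list of utility vectors in $\{0,\dots,24n\}^n$ that defines a non-degenerate task. It is NP-hard to distinguish between the following cases:*

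*(a) $\upsilon(\varepsilon)\ge n^{1/2-\gamma}\sqrt\varepsilon$ for all $\varepsilon\in(0,1]$;*

*(b) $\Upsilon(\varepsilon)\le n^{\gamma}\sqrt\varepsilon$ for all $\varepsilon\in(0,1]$.*

*Proof* We reduce from Vertex Cover [11]. The instance is a graph $(V,E)$ with $N$ vertices and a budget $1\le b<N$. We build a large block of items that can be misordered cheaply, and arrange that it can reach rank $k$ only if a small cover exists.

*Construction.* The labels are the pairs $y=(v,z)\in V\times\{-1,1\}$. For $i\in V$, let $x_i(y)$ equal $6N$ if $v=i$, and $0$ otherwise. Define $A=N+|E|$ functions on $\mathcal Y$, which we call tests:

$$g_i=x_i-1\quad(i\in V),\qquad g_{ij}=5-x_i-x_j\quad(\{i,j\}\in E).$$

Let $m=(A+1)^{\lceil1/\gamma\rceil}$ and $M=2m+2$. Each test $g$ has $2m$ items, with utilities $Mg(y)+1,\dots,Mg(y)+2m$. There are also $2m$ *central* items, half with utility $z$ and half with utility $-z$. Thus $n=2m(A+1)$. We set $k=2mb+m$.

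Adding $6NM$ to every utility puts it in $\{0,\dots,24n\}$ and changes neither $\upsilon$ nor $\Upsilon$. We ignore this shift below.

The central items have expected utilities in $[-1,1]$. The items of a test $g$ have expected utilities at least $2$ when $g(p)\ge1$, and at most $-2$ when $g(p)\le-1$.

Under the label $(v,z)$, the items of $g_v$ are strictly above all the others. A common top-$k$ set would thus contain $2mN>k$ items. Hence the task is non-degenerate.

*Graphs with a cover of size $b$.* Let $v$ be uniform on the cover, and let $z$ have mean $\zeta$, where $0<\zeta<\sqrt{\varepsilon/(2m)}$. The $b$ tests of the cover vertices have $g(p)\ge5$. All other tests have $g(p)\le-1$. The central items therefore occupy the true ranks $k-m+1,\dots,k+m$.

Score each test item by its expected utility. Give the central items scores close to $0$, with the two halves in the wrong order. The inner regret is close to $2m\zeta^2<\varepsilon$, while $\rho_k=2m\zeta$. By (1),

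$$\upsilon(\varepsilon)\ge\phi(k)\sqrt{2m\varepsilon}. \tag{6}$$

*Graphs with no cover of size $b$.* Fix $p$. For each edge, $g_i+g_j+g_{ij}=3$, so one of these three tests has expectation at least $1$. Take all tests with $g(p)\ge1$, and replace each edge among them by one of its endpoints. The result is a cover, so there are at least $b+1$ such tests. It follows that $U_{(k)}\ge2$.

Let $\sigma$ sort $\mathbf s$, let $k'\le k$, and put $\tau=U_{(k')}\ge2$. Let $T$ be a top-$k'$ set of $\mathbf U$, and let $T'$ consist of the first $k'$ items of $\sigma$. Match $T\setminus T'$ with $T'\setminus T$ in any way.

Each pair $(i,j)$ has $U_i\ge\tau\ge U_j$ and $s_i\le s_j$. If its gap is $\delta=U_i-U_j$, it contributes at least $\delta^2/2$ to $e=\|\mathbf s-\mathbf U\|^2$. Hence the gaps satisfy $\sum\delta=\rho_{k'}$ and $\sum\delta^2\le2e$.

If $\delta<1$, then $U_i\in[\tau,\tau+1)$. This interval contains no central item and at most one item of each test. So there are at most $A$ such pairs, and their gaps sum to at most $\sqrt{2Ae}$ by the Cauchy–Schwarz inequality. The other gaps satisfy $\delta\le\delta^2$ and sum to at most $2e$.

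The weights in (1) sum to one, so $\rho\le\sqrt{2Ae}+2e$. The right side is concave in $e$. Therefore

$$\Upsilon(\varepsilon)\le4\sqrt{A\varepsilon}\qquad\text{for }\varepsilon\le1. \tag{7}$$

Finally, $A+1\le n^\gamma$, $2m\ge n^{1-\gamma}$ and $\phi(k)\ge1/\log_2n$. For all sufficiently large graphs, (6) gives (a) and (7) gives (b). □

### 4.2 The Pairwise Squared Error on a Comparison Graph

We return to the standard supervision $\mathcal Y=\{0,1\}^n$, with $\mathbf u(\mathbf y)=\mathbf y$. As in least-squares ranking on graphs [12], we keep only the pairs of a connected graph $\mathcal G$:

$$\ell_{\mathcal G}(\mathbf y,\mathbf s)=\sum_{\{i,j\}\in\mathcal G}(s_i-s_j-y_i+y_j)^2.$$

Let $L$ be the Laplacian of $\mathcal G$ and $L^+$ its pseudo-inverse. Let $\boldsymbol\phi_\sigma$ be the vector with entries $\phi(\sigma^{-1}(i))$.

**Proposition 4.3** *For any discount, define*

$$c_{\mathcal G}^2=\max\big\{\langle\mathbf x,L^+\mathbf x\rangle:\mathbf x=\boldsymbol\phi_\nu-\boldsymbol\phi_\sigma\text{ for two rankings }\nu,\sigma\big\}.$$

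*Then $\Upsilon(\varepsilon)\le c_{\mathcal G}\sqrt\varepsilon$ for all $\varepsilon$. For $0<\varepsilon\le1/(4n)$, we have $\upsilon(\varepsilon)=\Upsilon(\varepsilon)=c_{\mathcal G}\sqrt\varepsilon$.*

*Proof* The inner regret is $e=\langle\mathbf s-\mathbf U,L(\mathbf s-\mathbf U)\rangle$. Let $\nu$ sort $\mathbf U$, let $\sigma$ sort $\mathbf s$, and put $\mathbf x=\boldsymbol\phi_\nu-\boldsymbol\phi_\sigma$. Then $\mathbf x\perp\mathbf 1$ and $\langle\mathbf s,\mathbf x\rangle\le0$. Hence $\rho(p,\sigma)\le\langle\mathbf U-\mathbf s,\mathbf x\rangle\le c_{\mathcal G}\sqrt e$.

Conversely, take $\nu,\sigma$ attaining the maximum, and let $\mathbf v=tL^+\mathbf x$ with $0<tc_{\mathcal G}<\sqrt\varepsilon$. The Cauchy–Schwarz inequality along a path gives $|v_i-v_j|\le\sqrt{n\varepsilon}\le1/2$. Since $\mathbf v\perp\mathbf 1$, the vector $\mathbf U=\frac12\mathbf 1+\mathbf v$ lies in the cube. Scores close to $\mathbf 0$ and strictly ordered as $\sigma$ have $e\le\varepsilon$ and $\rho\ge\langle\mathbf U,\mathbf x\rangle=tc_{\mathcal G}^2$. Let $tc_{\mathcal G}$ tend to $\sqrt\varepsilon$. □

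For the complete graph, the rearrangement inequality gives $c_{\mathcal G}=\sqrt{2/n}\,C_\phi$. So the constant $c=1$ in (2) can be divided by exactly $\sqrt{n/2}$. For a general graph and cutoff $k$, one can find $c_{\mathcal G}$ by trying at most $n^{2k}$ vectors $\mathbf x$. This is efficient for $k=1$, the case of classification. The next result shows that, unless FPT = W[1], the exponent must grow with $k$.

**Theorem 4.4** *For Precision@k and for DCG@k, computing $c_{\mathcal G}$ from $(\mathcal G,k)$ within a factor $1+n^{-2}$ is NP-hard. It is W[1]-hard with parameter $k$.*

*Proof* Deciding whether a bipartite graph contains $K_{k,k}$ is NP-hard [11] and W[1]-hard in $k$ [14]. Take an instance with $N$ vertices and $2\le k\le N/2$.

Attach leaves until every original vertex has degree $N$. This creates no new copy of $K_{k,k}$. Then add isolated vertices to obtain a bipartite graph $\mathcal H$ on $n=16N^2k^3$ vertices. Let $\mathcal G$ be its complement, which is connected because $\mathcal H$ has an isolated vertex.

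Let $H$ and $L_{\mathcal H}$ be the adjacency matrix and the Laplacian of $\mathcal H$. On $\mathbf 1^\perp$ we have $L=nI-L_{\mathcal H}$, and the eigenvalues $\mu$ of $L_{\mathcal H}$ lie in $[0,2N]$. We use the identity

$$\frac{n^2}{n-\mu}=n+\mu+\frac{\mu^2}{n-\mu}.$$

Put $A_1=\sum_i\phi(i)$ and $A_2=\sum_i\phi(i)^2$; both are at most $k$. Any $\mathbf x=\boldsymbol\phi_\nu-\boldsymbol\phi_\sigma$ has $\|\mathbf x\|^2\le2A_2$. Therefore

$$n^2\langle\mathbf x,L^+\mathbf x\rangle=\sum_i(n+\deg_{\mathcal H}i)\,x_i^2-\langle\mathbf x,H\mathbf x\rangle+R,\qquad0\le R\le\frac{8N^2}n\cdot2k=\frac1{k^2}. \tag{8}$$

Let $W=2(n+N)A_2+2A_1^2$.

Suppose that $\mathcal H$ contains $K_{k,k}$. Support $\boldsymbol\phi_\nu$ on one side of it and $\boldsymbol\phi_\sigma$ on the other. Both sides are independent sets of vertices of degree $N$, so (8) equals $W+R$. Thus $n^2c_{\mathcal G}^2\ge W$.

Suppose that it does not. For any $\nu,\sigma$, some $i$ in the support of $\boldsymbol\phi_\nu$ and some $j$ in the support of $\boldsymbol\phi_\sigma$ satisfy $H_{ij}=0$, possibly with $i=j$. Hence

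$$-\langle\mathbf x,H\mathbf x\rangle\le2\langle\boldsymbol\phi_\nu,H\boldsymbol\phi_\sigma\rangle\le2A_1^2-2\phi(k)^2.$$

Both discounts have $\phi(k)\ge1/k$, so (8) gives $n^2c_{\mathcal G}^2\le W-1/k^2$.

Since $W\le3nk$, the relative gap between the two cases is at least $1/(3nk^3)\ge80/n^2$. An approximation of $c_{\mathcal G}$ within $1+n^{-2}$ tells them apart. □

## 5 Hardness of Calibration

So far the loss was known to be calibrated. We now let the weight of a pair depend on the supervision:

$$\ell_w(y,\mathbf s)=\sum_{i<j}w_{ij}(y)\big(s_i-s_j-u_i(y)+u_j(y)\big)^2,\qquad w_{ij}(y)>0. \tag{9}$$

Theorem 5.4 of [6] gives a regret bound for pairwise template losses under two conditions. The first is that the optima of the individual pairs are jointly realizable by one score vector. The second, with exponent $2$, concerns each pair alone. Let $\Lambda_{ij}$ be the expected term of the pair, as a function of $s_i-s_j$. The condition requires that

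$$\inf_{d\le0}\Lambda_{ij}(d)-\inf_{d\in\mathbb R}\Lambda_{ij}(d)\ge c^{-2}(U_i-U_j)^2\qquad\text{whenever }U_i>U_j. \tag{10}$$

One might hope to weaken the first condition into an efficient test that is both necessary and sufficient. The next theorem rules this out unless P = NP.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. Their complements form the class $\forall\mathbb R$, which contains coNP. We use the following result of [1]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $X=1$, $X+X'=X''$ and $XX'=1$ has a solution with all variables in $[1/2,2]$.

**Theorem 5.1** *Given an explicit finite $\mathcal Y$ with rational utilities, weights and discount, deciding whether $\ell_w$ is calibrated is $\forall\mathbb R$-complete.*

*More precisely, fix a rational $\xi\in(0,1)$. From a system as above, one can compute in polynomial time an instance $(\mathcal Y,\mathbf u,w)$ such that:*

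1. *All weights lie in $[1-\xi,1+\xi]$, and $w_{ij}(y)=\omega(u_i(y),u_j(y))$ for a symmetric function $\omega$. Thus $\ell_w$ is a pairwise template loss in the sense of [6].*
2. *Every pair satisfies (10) with $c^{-2}=(1-\xi)^2/(1+\xi)$.*
3. *If the system has no solution, then $\ell_w$ is order-preserving.*
4. *If the system has a solution, then $\ell_w$ is not calibrated for any discount with $\phi(1)>\phi(2)$. This remains true if sorting is replaced by any other rule that maps scores to rankings.*

The proof uses two lemmas. The first encodes the system in a rational function with affine denominators. The second makes that function appear as a factor in the solution of a least-squares problem.

The space $\mathcal Y$ will contain two special labels $y_+$ and $y_-$. We put $z(y_\pm)=\pm1$, and $z=0$ on the other labels. A function on $\mathcal Y$ is *even* if it takes the same value at $y_+$ and $y_-$.

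**Lemma 5.2** *From a system, one can compute in polynomial time a set $\mathcal Y$, an integer $r$, and even rational-valued functions $b,a_j,g_j,h_j$ on $\mathcal Y$ for $j\le r$, with $|a_j-1|\le\xi/(2r+6)$, such that*

$$f(p)=b(p)+\sum_{j\le r}\frac{g_j(p)h_j(p)}{a_j(p)}$$

*has the following properties. It is non-negative. It has a zero if and only if the system has a solution. Every zero satisfies $p(y_+)+p(y_-)=1/2$.*

*Proof* Replace each equation $XX'=1$ by $Z=(X-X')^2$ and $Z+4=(X+X')^2$, where $Z\in[0,9/4]$ is a new variable. Let $X_1,\dots,X_N$ be all the variables, with ranges $[X_i^-,X_i^+]$.

Besides $y_\pm$, create two labels $(i,0)$ and $(i,1)$ for each $i$. Substitute

$$X_i=2N\big(X_i^-\,p(i,0)+X_i^+\,p(i,1)\big),$$

and add the equations $p(i,0)+p(i,1)=1/(2N)$. Under these equations, the $X_i$ range independently over their intervals and $p(y_+)+p(y_-)=1/2$.

Every equation now reads $\beta(p)=\alpha(p)^2$ for even functions $\alpha,\beta$, with $\alpha=0$ for the linear equations. Let $r$ be three times the number of equations. Replace each $(\alpha,\beta)$ by $(\theta\alpha,\theta^2\beta)$, with a rational $\theta>0$ small enough to give $|\alpha|\le\xi/(2r+6)$.

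Let $f$ be the sum over all equations of

$$\frac{(\beta-\alpha^2)^2}{1-\alpha^2}=(2\beta-1)+\frac{(1-\beta)^2}{2(1+\alpha)}+\frac{(1-\beta)^2}{2(1-\alpha)}-\alpha^2,$$

where $\alpha=\alpha(p)$ and $\beta=\beta(p)$. The identity follows from $\beta-\alpha^2=(1-\alpha^2)-(1-\beta)$. Its left side gives the three properties of $f$. Its right side gives the required form, with denominators $1+\alpha$, $1-\alpha$ and $1$. □

Let $n=r+3$, and let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$.

**Lemma 5.3** *One can compute in polynomial time rational quadratic functions $Q(y,\cdot)$ on $\mathbf 1^\perp$ with the following properties.*

1. *Their Hessians $H(y)$, extended by $H(y)\mathbf 1=\mathbf 0$, satisfy $\|H(y)-\Pi\|\le\xi/n$ in operator norm.*
2. *Exchanging the first two coordinates swaps $Q(y_+,\cdot)$ with $Q(y_-,\cdot)$ and fixes the other functions.*
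3. *The minimizer $\mathbf T(p)$ of $Q(p,\cdot)$ satisfies $T_1(p)-T_2(p)=\chi(p)z(p)f(p)$, where $\chi(p)>0$.*
4. *If $f(p)=0$, moving mass between $y_+$ and $y_-$ does not change $\mathbf T(p)$.*

*Proof* Let $\mathbf v^i=(1,\dots,1,-i,0,\dots,0)$, with $i$ ones. For $1\le i<n$, these vectors form an orthogonal basis of $\mathbf 1^\perp$. Write $\mathbf t=d\,\mathbf v^1+m\,\mathbf v^2+\sum_{j\le r}x_j\mathbf v^{j+2}$, and put $\nu_j=(j+2)(j+3)$. Then

$$t_1-t_2=2d,\qquad\|\mathbf t\|^2=2d^2+6m^2+\sum_j\nu_jx_j^2.$$

Let $B=1+\sum_j\max_y|h_j(y)|$ and $\kappa=\xi/(4nB)$. Define

$$Q(y,\mathbf t)=d^2+3m^2+\sum_j\nu_j\Big(\frac{a_j(y)}2x_j^2-g_j(y)x_j\Big)-\kappa m\Big(z(y)d+b(y)+\sum_jh_j(y)x_j\Big).$$

Each of $|d|,|m|,|x_j|$ is at most $\|\mathbf t\|$. Hence

$$\big|\langle\mathbf t,H(y)\mathbf t\rangle-\|\mathbf t\|^2\big|\le\Big(\frac\xi{2n}+2\kappa B\Big)\|\mathbf t\|^2=\frac\xi n\|\mathbf t\|^2.$$

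This proves property 1, and shows that $Q(p,\cdot)$ is strongly convex. Property 2 holds because the exchange only changes the sign of $d$.

With all coefficients evaluated at $p$, the minimizer satisfies

$$2d=\kappa zm,\qquad x_j=\frac{g_j}{a_j}+\frac{\kappa mh_j}{\nu_ja_j},\qquad6m=\kappa\Big(zd+b+\sum_jh_jx_j\Big).$$

Substituting the first two equations into the third gives

$$m\Big(6-\frac{\kappa^2z^2}2-\kappa^2\sum_j\frac{h_j^2}{\nu_ja_j}\Big)=\kappa f(p).$$

The bracket is at least $6-\kappa^2B^2\ge5$, which gives property 3. If $f(p)=0$, then $m=d=0$ and $x_j=g_j/a_j$. Since $f$, $g_j$ and $a_j$ are unchanged when mass moves between $y_+$ and $y_-$, property 4 follows. □

*Proof of Theorem 5.1.* *Membership.* The inner risk of (9) is invariant under translation by $\mathbf 1$ and strongly convex on $\mathbf 1^\perp$. So its near-minimizers are close to its minimizer, up to translation. A ranking that sorts a sufficiently close vector also sorts the minimizer. Hence $\ell_w$ fails to be calibrated if and only if, for some $p$, a suboptimal ranking sorts the minimizer.

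This condition is an existential sentence of polynomial size. Its variables are $p$, a vector $\mathbf s$ with $\nabla\ell_w(p,\mathbf s)=0$, and two permutation matrices. The first matrix sorts $\mathbf s$, and the second has larger expected performance.

*Utilities.* Apply Lemmas 5.2 and 5.3, and let $\boldsymbol\mu(y)$ be the minimizer of $Q(y,\cdot)$. We have $f(y_+)>0$, since a zero of $f$ puts mass $1/2$ on $\{y_+,y_-\}$. Properties 2 and 3 then give a constant $c_0>0$ such that

$$\mu_1(y)-\mu_2(y)=c_0\,z(y)\qquad\text{for all }y.$$

The minimizer satisfies $H(p)\mathbf T(p)=\sum_yp(y)H(y)\boldsymbol\mu(y)$. All these Hessians have their eigenvalues on $\mathbf 1^\perp$ in $[1/2,3/2]$. So $\|\mathbf T(p)\|\le3\max_y\|\boldsymbol\mu(y)\|$. Choose an integer $M$ larger than this bound.

Put $o_i=2M(n+1-i)$ for $i\ge2$, and $o_1=o_2$. Number the labels as $\iota(y)=0,1,2,\dots$, and set

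$$\mathbf u(y)=\mathbf o+\boldsymbol\mu(y)+2Mn\,\iota(y)\,\mathbf 1.$$

The entries of $\mathbf o+\boldsymbol\mu(y)$ lie in $(0,2Mn)$. Thus the utilities are positive, and different labels use disjoint ranges of values.

*Weights.* Set $w_{ij}(y)=-nH_{ij}(y)$. The off-diagonal entries of $\Pi$ equal $-1/n$, so $|w_{ij}(y)-1|\le\xi$. All these data are obtained by rational linear algebra, in polynomial time.

The matrix $H(y)$ is symmetric with zero row sums, so $nH(y)$ is the Laplacian with weights $w_{ij}(y)$. With $\mathbf t=\Pi(\mathbf s-\mathbf o)$, we get

$$\ell_w(y,\mathbf s)=n\big\langle\mathbf t-\boldsymbol\mu(y),H(y)(\mathbf t-\boldsymbol\mu(y))\big\rangle=2n\big(Q(y,\mathbf t)-\min Q(y,\cdot)\big).$$

Up to translation, the inner risk is therefore minimized at $\mathbf S=\mathbf o+\mathbf T(p)$. By the choice of $M$, both $\mathbf S$ and $\mathbf U$ put items $1$ and $2$ first, strictly followed by $3,4,\dots,n$ in this order. For the first two items,

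$$U_1-U_2=c_0\,z(p),\qquad S_1-S_2=\chi(p)\,z(p)\,f(p). \tag{11}$$

*Claim 1.* The values $u_i(y)$ and $u_j(y)$ determine $y$. They also determine $\{i,j\}$, except that $\{1,j\}$ and $\{2,j\}$ give the same values when $z(y)=0$. In that case $w_{1j}(y)=w_{2j}(y)$ by property 2. So $\omega$ is well defined on the values that occur. Set it to $1$ elsewhere.

*Claim 2.* Suppose that $U_i>U_j$, and let $\Delta$ be the expectation of $w_{ij}\cdot(u_i-u_j)$. If $\{i,j\}\ne\{1,2\}$, then $u_i-u_j$ is positive on every label, so $\Delta\ge(1-\xi)(U_i-U_j)$. The same inequality holds for $\{1,2\}$: only $y_\pm$ contribute, and $w_{12}(y_+)=w_{12}(y_-)$ by property 2. The left side of (10) equals $\Delta^2/w_{ij}(p)$, and the claim follows.

*Claim 3.* If the system has no solution, then $f>0$. By (11), $U_i>U_j$ implies $S_i>S_j$ for every $p$. Strong convexity then shows that $\ell_w$ is order-preserving.

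*Claim 4.* Take a zero of $f$. Move its mass on $\{y_+,y_-\}$ entirely to $y_+$, or entirely to $y_-$. This gives two distributions with $z=1/2$ and $z=-1/2$. By property 4, they have the same minimizer. If $\phi(1)>\phi(2)$, then by (1) and (11) every optimal ranking starts with item $1$ for the first distribution, and with item $2$ for the second. No rule applied to their common minimizer can be optimal for both. □

**Corollary 5.4** *There is a loss (9) with rational data that is order-preserving at every distribution with rational probabilities, but is not calibrated for any discount with $\phi(1)>\phi(2)$.*

*Proof* Apply the construction to the system $X+X=X'$, $XX'=1$. Its only solution has $X=1/\sqrt2$. So $f$ has zeros, and none of them is rational. □

*Remark 2 (Failure on an open set)* The problem remains coNP-hard if the uncalibrated instances are required to fail on an open set of distributions. Encode Partition [11], with positive integers $c_i$ of sum $C$, as $X_i^2=1$ and $\sum_ic_iX_i=0$, where $X_i\in[-1,1]$. Build $f$ as in Lemma 5.2.

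If all unscaled residuals are below $1/(2C)$, rounding the $X_i$ to signs gives a partition. So $f\ge f_0=\theta^4/(4C^2)$ everywhere when no partition exists. Also, $f(y_\pm)\ge f_0$ in all cases, since the $X_i$ vanish there. Run the construction with $b-f_0/2$ in place of $b$. By (11), the loss is order-preserving if there is no partition. Otherwise it strictly reverses the two best items on a non-empty open set.

*Remark 3 (Pointwise weights)* For the loss $\sum_iw_i(y)(s_i-u_i(y))^2$ with positive weights, order preservation can be decided in polynomial time. The optimal scores are $S_i=(w_iu_i)(p)/w_i(p)$. So the condition "$U_i>U_j$ and $S_i\le S_j$" involves only five expectations. By Carathéodory's theorem, it suffices to consider distributions on six labels. Each such support gives a sentence with a bounded number of variables and bounded degree, which is decidable in polynomial time [19].

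## 6 Discussion and Related Work

We now compare these results with the closest earlier work and state their limits.

*Calibration Functions* Exact calibration functions are known for binary margin losses [5, 20], and a reduction to the binary case is available for several multiclass families [3]. Osokin, Bach and Lacoste-Julien [17] computed them for the quadratic surrogate with the 0-1, block 0-1 and Hamming losses. Nowak-Vila, Bach and Rudi [16] extended the analysis to smooth convex surrogates, and recovered the estimate of [18] for ranking. The Cauchy–Schwarz argument in Proposition 4.3 belongs to this line of work; see also [8]. The upper bound in Theorem 3.2 rests on the disjoint pairs of [6]. What we add is that this argument is exact for centered losses, at every level of regret.

Other recent work determines the order of growth of regret bounds [4, 10, 15], or constructs smooth losses with linear bounds and a tailored decoding [7]. In Section 4 the order of growth is known, and the difficulty lies in the constant.

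*Verifying Calibration* Khurana, Thilagar, Kimpara and Frongillo [13] proved that, for strongly convex differentiable losses, calibration with some decoding is equivalent to strong indirect elicitation. This condition says that distributions with the same surrogate minimizer have the same optimal decisions. It avoids reasoning about sequences of near-minimizers. Applied to the choice between items $1$ and $2$, our construction shows that checking it is nonetheless $\forall\mathbb R$-hard, already for quadratic losses with condition number arbitrarily close to one.

*Hardness in Ranking* Duchi, Mackey and Jordan [9] used the NP-hardness of finding an optimal ranking under pairwise disagreement as evidence against the existence of tractable calibrated losses. In our instances, an optimal ranking is found by sorting, and the surrogate is minimized by solving a linear system. The hard task is to compare the two over all distributions. We know of no earlier hardness result for this comparison.

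Two ingredients of our reductions are classical. The tests in Theorem 4.2 form a feasible-subsystem problem of the kind studied in [2]. Representing arithmetic through a matrix with affine entries, as in Lemma 5.3, goes back to Valiant [21].

*Scope of the Lower Bounds* Theorem 4.2 uses a number of utility levels that grows linearly with $n$. Theorem 5.1 uses a supervision space built for the reduction. Theorem 4.4 holds for ordinary binary relevance, but only excludes very accurate approximations. We prove no hardness result for a permutation-invariant loss on a full cube of labels. In that setting, Theorem 3.2 determines the calibration function within a logarithmic factor for every pointwise loss of the form (3).

## 7 Conclusion

On a full cube of expected utilities, four pointwise losses of [6] have explicit optimal regret bounds, and their published constants are the best possible. On non-degenerate tasks with an explicit list of integer utilities and for small regrets, the squared-error bound of [6] for Precision@k and DCG@k has the best approximation ratio achievable in polynomial time, up to an arbitrarily small power of $n$ and unless P = NP. Dropping pairs from the pairwise squared error makes its optimal constant hard to compute. Reweighting them slightly makes calibration itself $\forall\mathbb R$-complete.

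Two questions remain open. One is how well the optimal bound can be approximated when the number of relevance grades is fixed. The other is whether it can be computed exactly in polynomial time for pointwise losses that are not centered.

## A Proofs

### A.1 Proof of Lemma 3.1

The induction in [6] passes to a modified permutation, which can have inversions that $\sigma$ lacks. This happens, for instance, for $\sigma=(2,3,4,1)$. We therefore give a direct argument.

*Proof* For $i=1,\dots,n$ in turn, do the following. If $i$ is unmatched and some unmatched $j>i$ precedes it in $\sigma$, match $i$ with the largest such $j$. The resulting set $C$ depends only on $\sigma$.

The regret is $\sum_k\phi(k)(U_k-U_{\sigma(k)})$. Both sides of the desired inequality are thus bilinear in $(\phi,\mathbf U)$, and they vanish when either argument is constant. So it suffices to treat the case where $\phi$ and $\mathbf U$ are the indicators of $\{1,\dots,a\}$ and $\{1,\dots,b\}$.

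The right side then counts the *long* pairs, those with $i\le\min(a,b)$ and $j>\max(a,b)$. Let $T$ be the set of the first $a$ items of $\sigma$, and put

$$I=\{i\notin T:i\le\min(a,b)\},\qquad I'=\{j\in T:j>\max(a,b)\}.$$

If $a\le b$, the regret is $|I'|$, and $|I'|\le|I|$. If $a>b$, it is $|I|$, and $|I|\le|I'|$. We must therefore find $\min(|I|,|I'|)$ long pairs.

If every item of $I'$ is in a long pair, we are done. Otherwise some $j_0\in I'$ stays unmatched during the first $\min(a,b)$ steps. Take $i\in I$, and note that $j_0$ precedes $i$.

Suppose that $i$ was chosen at an earlier step $i'<i$. Then $i$ precedes $i'$, so $j_0$ precedes $i'$ too. Since $j_0>i$, this contradicts the choice of $i$. Hence $i$ is unmatched at its own step, where it receives a partner $j\ge j_0$. Every item of $I$ is thus in a long pair. □

### A.2 The Losses of Table 1 Are Centered

Minimizing over $s$ gives, in the order of the table,

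$$\psi(v)=v^2,\qquad-\frac{t^2}\eta v(\eta-v),\qquad v\ln\frac v\eta+(\eta-v)\ln\Big(1-\frac v\eta\Big),\qquad-2\sqrt{v(\eta-v)}.$$

The second derivatives on $(0,\eta)$ are

$$2,\qquad\frac{2t^2}\eta,\qquad\frac1v+\frac1{\eta-v},\qquad\frac{\eta^2}2\big(v(\eta-v)\big)^{-3/2}.$$

Each is convex and symmetric about $\eta/2$. Since

$$G(m,\delta)=\int_{-\delta/2}^{\delta/2}\big(\delta/2-|x|\big)\,\psi''(m+x)\,dx,$$

the function $G(\cdot,\delta)$ is also convex and symmetric about $\eta/2$. It is therefore minimal at $m=\eta/2$. Evaluating it there gives the column $J$ of the table. □
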